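# Convergence of constant-step stochastic gradient descent is undecidable

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the finite-sum problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad J(x)=\frac1m\sum_{i=1}^mJ_i(x)\tag{1}$$

and *stochastic gradient descent* (SGD) with a constant step size $\mu$,

$$x^{(t+1)}=x^{(t)}-\mu\nabla J_{i_t}(x^{(t)}),$$

where the indices $i_t$ are independent and uniform. Sampling noise usually keeps this iteration from settling, and one then resorts to decreasing steps or another form of *variance reduction*. Lee and İnan [Lİ] showed that no such device is needed for consistent least squares or separable support vector machines with Gaussian data. They proposed, as the eventual aim of that work, a necessary and sufficient condition for convergence with a fixed step.

Many sufficient conditions are now known. They combine vanishing noise at the solution with convex summands [MBB18, SK26], a growth condition [VBS19], or a Polyak–Łojasiewicz inequality [LDB+23, KK26]. Mulayoff and Michaeli [MM23] computed the exact mean-square stability threshold of linearized SGD. Chemnitz and Engel [CE24] showed that the sign of a Lyapunov exponent governs convergence to regular interpolating minima. Related stability questions are treated in [ZLGU23, MS26].

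A complete answer looks close when $J$ is convex with a unique minimizer $x^\star$ and the summands are $C^2$. Every index recurs, so convergence requires

$$\nabla J_i(x^\star)=0\quad\text{for all }i.\tag{2}$$

Suppose in addition that the $J_i$ are convex, or that $x^\star$ locally minimizes each of them, or that $\nabla^2J(x^\star)\succ0$. Then $\mathbb E\|\nabla J_i(x)\|^2\le C(J(x)-J(x^\star))$ near $x^\star$, and the usual expansion of $\|x^{(t+1)}-x^\star\|^2$ shows that small constant steps work.

We prove that, in general, no checkable necessary and sufficient condition exists.

- **For a given step size**, almost sure convergence is undecidable for consistent weighted least squares in five unknowns, with one row sampled per step (Theorem 1).
- **Whether any constant step size works** is undecidable for a single fixed convex polynomial $J$, split into two polynomial summands that satisfy (2) but need not be convex (Theorem 2). Only the splitting varies. Here neither convergence nor its failure admits a complete system of finite certificates.

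Batch gradient descent converges on all these instances, with the given step in the first family and with small steps in the second.

The closest earlier result we know is that of Tsitsiklis and Blondel [TB97], who used matrix mortality [Pat70] to show that Lyapunov exponents of general matrices are uncomputable. Theorem 1 has to work with symmetric rank-one modifications of the identity. Its proof borrows Paterson's use of congruences, Mihailova's subgroup construction [LS77], and the encoding of words by quaternions, as in [BP08].

Theorem 2 is related to Gamarnik's undecidability theorem for constrained random walks [Gam02], to computation by polynomial differential equations [GCB08], and to Arnold's question on deciding the stability of equilibria [Arn76]. Its deterministic part adapts Richardson's encoding of integers by nested sines [Ric68], and we claim no priority for that part. The fact that SGD noise creates a drift along flat directions is known [BGVV20, LWA21], as is the perturbed Lyapunov function method [KY03]. Our contribution is to make this drift reproduce a prescribed vector field on a convex objective, for all step sizes at once.

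## 2 Least squares

Let $J_i(x)=\frac12c_i(a_i^Tx)^2$, with rational rows $a_i$ and rational weights $c_i\ge0$. The origin fits every equation, and with $\mu=1$ the update is

$$x^{(t+1)}=(I-c_{i_t}a_{i_t}a_{i_t}^T)\,x^{(t)}.\tag{3}$$

Identify $\mathbb R^5$ with $\mathbb H\oplus\mathbb R$, where $\mathbb H$ denotes the quaternions. Two kinds of steps of the form (3) are the projections $P_a=I-aa^T/\|a\|^2$ and, for a unit quaternion $q$, the reflection along $(q,0)$,

$$R_q(y,s)=(-q\bar yq,\ s).$$

Put $e_\pm=(1,\pm1)$ and $\Pi=P_{e_+}P_{e_-}$. For an element $q$ of a free group with a given basis, let $q^*$ be its word written backwards. We need two lemmas, which are proved in the appendix.

**Lemma 1.** *There are a free group $F_0$ of finite rank and a finite set $Q\subset F_0$ containing its basis such that the quotient $G$ of $F_0$ by the relations $q=q^*$, $q\in Q$, has an unsolvable word problem.*

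**Lemma 2.** *There is a finite set $\mathcal A\subset\mathbb Z^5$ spanning $\mathbb R^5$ such that:*

1. *$a^Tb\neq0$ and $a^TR_1b\ne0$ for all $a\in\mathcal A$ and $b\in\mathcal A\cup\{e_+,e_-\}$;*
2. *some product of the matrices $\Pi$ and $P_a$, $a\in\mathcal A$, is zero.*

**Theorem 1.** *There is a computable sequence of weighted least squares problems in $\mathbb R^5$, with rational data and unique solution $0$, on which batch gradient descent with $\mu=1$ converges linearly and SGD with $\mu=1$ satisfies one of the following:*

*(a) from every initial point, it almost surely reaches $0$ in finitely many steps;*

*(b) from Lebesgue-almost every initial point, $\|x^{(t)}\|$ almost surely grows exponentially.*

*No algorithm decides which alternative holds.*

*Proof.* **The instances.** Fix a prime $p\ne2,5$ that divides none of the integers in Lemma 2(1). Two rotations about perpendicular axes, through an angle with rational cosine other than $0,\pm\frac12,\pm1$, generate a free group [Świ94]. Hence so do the unit quaternions $(3+4\mathrm i)/5$ and $(3+4\mathrm j)/5$. Suitable powers of these are congruent to $1$ modulo $p$, and they generate a group containing free groups of every finite rank. We can therefore realize $F=F_0*\langle\tau\rangle$ as a group of rational unit quaternions, all congruent to $1$ modulo $p$. Since $F$ is free, $-1\notin F$.

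Given $w\in F_0$, put $e_w=(w,-1)$. Fix $a_0\in\mathcal A$ and take the following steps, $m_0$ in number:

- the reflections $R_\tau$ and $R_{q\tau}$, $q\in Q$;
- the projections $P_a$, $a\in\mathcal A\cup\{e_+,e_w\}$;
- the expansion $T=I-(1+\lambda)a_0a_0^T/\|a_0\|^2$, where $\lambda$ is a large multiple of $p$, chosen below.

Finally add enough terms of weight zero that $0\prec\nabla^2J\prec2I$. Batch gradient descent then converges linearly. For SGD these terms only insert idle steps, which we discard.

**The reflection group.** Let $\Gamma$ be generated by the reflections, acting on $\mathbb H$. Its even words are generated by the maps $R_{q\tau}R_\tau:y\mapsto qy\tau^{-1}q\tau$. They are therefore the maps

$$y\mapsto gy\tau^{-1}h^*\tau,$$

where $(g,h)$ ranges over the subgroup of $F_0\times F_0$ generated by the pairs $(q,q^*)$. This subgroup contains the diagonal, so it equals $\{(g,h):g=h\text{ in }G\}$.

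An odd word sends each element of $F_0$ to the negative of an element of $F$ with $\tau$-exponent sum $2$. Consequently no $\gamma\in\Gamma$ sends $1$ to $-1$ or $w$ to $-w$. Also, some $\gamma$ sends $1$ to $w$ if and only if $w=1$ in $G$. By the equality case of Cauchy–Schwarz,

$$e_+^T\gamma e_+\ne0,\quad e_w^T\gamma e_w\neq0\quad(\gamma\in\Gamma),\qquad \big(\exists\gamma\in\Gamma:\ e_w^T\gamma e_+=0\big)\iff w=1\text{ in }G.\tag{4}$$

**Suppose $w=1$ in $G$.** Some $\gamma\in\Gamma$ sends $e_-$ to $e_w$, so $\Pi=P_{e_+}\gamma^{-1}P_{e_w}\gamma$ is a product of available steps. By Lemma 2, some word in the steps has product zero. This word is eventually sampled with probability one, which gives (a).

**Suppose $w\ne1$ in $G$.** We claim that every product of steps has a nonzero adjugate. The adjugate reverses products, and

$$\operatorname{adj}P_a=\frac{aa^T}{\|a\|^2},\qquad \operatorname{adj}R_q=-R_q,\qquad \operatorname{adj}T=\frac{a_0a_0^T}{\|a_0\|^2}-\lambda P_{a_0}.$$

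It thus suffices to show that $a^TWb\ne0$ whenever $a,b\in\mathcal A\cup\{e_+,e_w\}$ and $W$ is a product of reflections and copies of $\operatorname{adj}T$.

If $a,b\in\{e_+,e_w\}$ and $W$ contains only reflections, this follows from (4). Otherwise reduce modulo $p$. Each reflection becomes $R_1$, the vector $e_w$ becomes $e_-$, and $\operatorname{adj}T$ becomes $a_0a_0^T/\|a_0\|^2$. So $a^TWb$ is congruent to a unit times a product of the integers in Lemma 2(1), and is nonzero. This proves the claim.

Let $D\ge2$ be a common denominator for the adjugates of the steps. It can be chosen independently of $\lambda$. We have

$$\operatorname{adj}(P_{e_+}TP_{e_+})=\kappa\operatorname{adj}P_{e_+},\qquad \kappa=\tfrac12e_+^T(\operatorname{adj}T)e_+.$$

Since $a_0^Te_-\ne0$, the vector $a_0$ is not parallel to $e_+$. We can therefore compute $\lambda$ with $|\kappa|\ge D^{4m_0^3}$.

Cut the first $t$ steps into consecutive triples. Almost surely, $(1+o(1))t/(3m_0^3)$ of them are $P_{e_+}TP_{e_+}$. Extracting a factor $\kappa$ for each leaves the adjugate of a shorter word, which is nonzero and has norm at least $D^{-t}$. The product $M_t$ of the first $t$ steps therefore satisfies

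$$\|M_t\|^4\ge\|\operatorname{adj}M_t\|\ge D^{(1/3-o(1))t}.$$

For a fixed index sequence, the points of the unit ball with $\|M_tx\|<t^{-2}\|M_t\|$ have volume $O(t^{-2})$. Borel–Cantelli and Fubini now give (b).

An algorithm distinguishing (a) from (b) would solve the word problem of $G$. ∎

The mean-square threshold of these problems is computable [MM23], so mean-square and almost sure convergence differ even in decidability.

## 3 Convex objectives

In least squares one can always avoid the difficulty by taking a smaller step. We now construct problems on which the choice of step size does not help.

Write $v=(z,u)\in\mathbb R^2\times\mathbb R^{N-2}$ and $r=\|z\|$. Let $s=\pm1$ and let $c\geq1$ be an integer. A vector field $X$ on $\mathbb R^N$ has *type $s$ with exponent $c$* if there is a smooth function $V$ on some set $\{0<r<r_0,\ \|u\|<2r\}$ such that, uniformly as $r\to0$:

- **(V1)** $V=(1+o(1))r^s$, $\ v\cdot\nabla V=(s+o(1))r^s$, and the derivatives of $V$ of orders one to three are $O(r^{-c})$;
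- **(V2)** $X\cdot\nabla V\le-r^c$;
- **(V3)** $u\cdot\nabla_uV\ge r^c$ whenever $\|u\|\ge r^4$.

Within this set, type $1$ means that the origin attracts and type $-1$ means that it repels. Fix a recursively enumerable, undecidable set $\mathcal H\subset\mathbb N$. The next two lemmas are also proved in the appendix.

**Lemma 3.** *There are integers $N,c$ and an algorithm that, given $(e,\eta)\in\mathbb N\times\{\pm1\}$, outputs a polynomial vector field $X$ on $\mathbb R^N$ with rational coefficients and degree bounded independently of the input. With exponent $c$, this field has type $-\eta$ if $e\in\mathcal H$ and type $\eta$ if $e\notin\mathcal H$.*

To turn $X$ into an instance of (1), fix an odd integer $\ell\ge c+5$ and put $L=3\ell+3$. Add a variable $f_\alpha$ for each index $\alpha=(j,\pm)$, $1\le j\le N$, and write $x=(v,f)\in\mathbb R^{3N}$. Let $h(y)=1+y+y^2$ and $h_{j,\pm}(v)=h(\pm v_j)$. The objective is

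$$J(x)=\frac14\sum_\alpha h_\alpha(v)f_\alpha^4+\frac{\|u\|^{3\ell+1}}{3\ell+1}+M\|x\|^{8\ell}.\tag{5}$$

The Hessian of $\frac14h(y)f^4$ has nonnegative diagonal and determinant $f^6(\frac32h-h'^2)$, which is nonnegative for small $y$. So the first sum is convex near $0$. Away from $0$ its Hessian is $O(\|x\|^4)$, and we fix an integer $M$ large enough that $J$ is convex everywhere. Since $h\geq3/4$, the unique minimizer is $0$. Note that $J$ does not depend on $X$.

Let $\psi$ be the Taylor polynomial of $\sqrt{h/h'}$ at $0$ of degree $2c$. Its coefficients are rational. Define

$$\nu_{j,\pm}(v)=r^L\psi(\pm v_j)\big(1\mp X_j(v)\big),\qquad g=\sum_\alpha\nu_\alpha(v)f_\alpha,\qquad J_1=J+g,\quad J_2=J-g.\tag{6}$$

These are polynomials because $L$ is even. From $\psi^2h'/h=1+O(y^{2c+1})$ we obtain

$$-\sum_\alpha\nu_\alpha^2\frac{\nabla h_\alpha}{8h_\alpha}=\frac12r^{2L}\Big(X+O(\|v\|^{2c+1})\Big).\tag{7}$$

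Informally, the noise holds the average of $h_\alpha f_\alpha^4$ near $\mu\nu_\alpha^2/2$. The mean step in $v$ is then $\mu^2$ times the left side of (7), so the step size affects only the speed at which $v$ follows $X$.

We will justify this picture in the region

$$\Omega=\{x:\ r>0,\ \rho(x)\le r\},\qquad\text{where }\rho(x)=\max\Big\{\|u\|,\ \max_\alpha|f_\alpha|^{1/\ell}\Big\}.$$

We measure distance from the origin by $a(x)=\max\{\rho(x),r\}$.

**Lemma 4.** *For each $\bar\mu>0$ there is $\bar a>0$ such that the following hold for every $\mu\in(0,\bar\mu]$ and every index sequence.*

1. *If $x\in\Omega$ and $a(x)\le\bar a$, the next iterate lies in $\Omega$.*
2. *An orbit started at $x$ with $a(x)\le\bar a$ either meets $\Omega$, first doing so at a point with $r\le2a(x)$, or converges to $0$.*
3. *The points with $a(x)\le\bar a$ whose orbits never meet $\Omega$ form a Lebesgue null set.*

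**Theorem 2.** *There are a convex polynomial $J$ with unique minimizer $0$ and a computable sequence of polynomials $g$ of bounded degree with $\nabla g(0)=0$, all with rational coefficients, such that SGD on $J_1=J+g$, $J_2=J-g$ satisfies one of the following:*

*(a) For every initial point, $\mathbb P(x^{(t)}\to0)\to1$ as $\mu\to0$. Moreover, for every $\mu>0$, $\mathbb P(x^{(t)}\to0)\to1$ as $x^{(0)}\to0$.*

*(b) For every $\mu>0$ and Lebesgue-almost every initial point, almost surely the iterates do not converge and $\limsup_tJ(x^{(t)})>\min J$.*

*Neither the instances satisfying (a) nor those satisfying (b) form a recursively enumerable set. In particular, no algorithm decides which alternative holds.*

*Proof.* Take (5) and (6), with $X$ from Lemma 3. We show that type $1$ gives (a) and type $-1$ gives (b). This suffices, because then $e\notin\mathcal H$ is equivalent both to (a) for the input $(e,1)$ and to (b) for the input $(e,-1)$.

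**A supermartingale.** Define

$$U(x)=V(v)+\sum_\alpha\beta_\alpha(v)f_\alpha^2,\qquad\beta_\alpha=r^{c+1}-\frac{\nabla V\cdot\nabla h_\alpha}{8h_\alpha}.$$

We work at $x\in\Omega$ with $r$ small, and all constants are uniform over $\mu\le\bar\mu$. The functions $\beta_\alpha$ and their first two derivatives are $O(r^{-c})$, and $|f_\alpha|\le r^\ell$. Hence

$$U=(1+o(1))r^s,\qquad\nabla_vU=\nabla V+O(r^{2\ell-c}),\qquad x\cdot\nabla U=(s+o(1))r^s.$$

Let $d=\nabla J_i(x)$ and $x^+=x-\mu d$. By Taylor's formula, with $\tilde x$ on the segment from $x$ to $x^+$,

$$\mathbb E\,U(x^+)-U(x)=-\mu\,\nabla U\cdot\nabla J+\tfrac12\mu^2\,\mathbb E\big[d^T\nabla^2U(\tilde x)d\big].\tag{8}$$

Put $S=\sum_\alpha f_\alpha^4+\|u\|^{3\ell}\mathbf 1\{\|u\|\ge r^4\}$, so that $S=O(r^{3\ell})$.

In the first term of (8), our choice of $\beta_\alpha$ cancels the contributions $\frac14f_\alpha^4\nabla V\cdot\nabla h_\alpha$. What remains is

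$$\nabla U\cdot\nabla J=\sum_\alpha\big(2h_\alpha r^{c+1}+O(r^{2\ell-c})\big)f_\alpha^4+\|u\|^{3\ell-1}u\cdot\nabla_uU+8\ell M\|x\|^{8\ell-2}x\cdot\nabla U.$$

If $\|u\|\ge r^4$, the middle term is at least $r^{c+1}\|u\|^{3\ell}$ by (V3). Otherwise it is $O(r^{12\ell-c})$. The last term has sign $s$ and exact order $r^{8\ell-2+s}$. Therefore

$$\nabla U\cdot\nabla J\ge r^{c+1}S-Cr^{8\ell-3}\,\mathbf 1\{s=-1\}.\tag{9}$$

For the second term of (8), the components of $d$ satisfy

$$d_v=O(S+r^{4\ell}),\qquad d_f=O(r^{3\ell}),\qquad\mathbb E\,d_\alpha^2=\nu_\alpha^2+(\partial_{f_\alpha}J)^2=\nu_\alpha^2+O(r^{2\ell}S+r^{8\ell}).$$

At $\tilde x$, the $ff$ block of $\nabla^2U$ is diagonal with entries $2\beta_\alpha(v)+O(r^{3\ell-c})$. The mixed block is $O(r^{\ell-c})$ and the $vv$ block is $O(r^{-c})$. It follows that

$$\tfrac12\mathbb E\big[d^T\nabla^2U(\tilde x)d\big]=\sum_\alpha\beta_\alpha\nu_\alpha^2+O(r^{2\ell-c}S+r^{8\ell-c}).\tag{10}$$

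By (7) and (V2),

$$\sum_\alpha\beta_\alpha\nu_\alpha^2=\tfrac12r^{2L}X\cdot\nabla V+O(r^{2L+c+1})\le-\tfrac13r^{2L+c}.$$

Since $\ell\ge c+5$, we have $2\ell-c>c+1$, and both $8\ell-c$ and $8\ell-3$ exceed $2L+c$. Combining (8)–(10), there is $r_1\in(0,\bar a)$ such that

$$\mathbb E\,U(x^+)\le U(x)-\tfrac14\mu^2r^{2L+c}\qquad(x\in\Omega,\ r<r_1).\tag{11}$$

For $s=1$, one value of $r_1$ serves for all $\mu\le\bar\mu$. For $s=-1$ it may depend on $\mu$. We also take $r_1$ small enough that $\frac12r^s\le U\le2r^s$ at these points and their successors.

Start in $\Omega$ with $r<r_1$, and stop when $r\ge r_1$. By Lemma 4(1) and (11), the stopped process $U(x^{(t)})$ is a nonnegative supermartingale. If it never stops, then almost surely $\sum_t\|z^{(t)}\|^{2L+c}<\infty$, and so $x^{(t)}\to0$.

**Type $1$.** Lemma 4(2) and the maximal inequality show that, for small $a(x^{(0)})$,

$$\mathbb P(x^{(t)}\to0)\ge1-8a(x^{(0)})/r_1\qquad\text{for all }\mu\le\bar\mu.\tag{12}$$

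This is the second claim of (a). For the first, the gradient flow of $J$ converges to $0$ from any point. For fixed $T$, the iterate $x^{(\lfloor T/\mu\rfloor)}$ converges in probability, as $\mu\to0$, to the position of that flow at time $T$ [KY03]. Take $T$ large and apply (12) from that iterate.

**Type $-1$.** Now $x^{(t)}\to0$ inside $\Omega$ forces $U(x^{(t)})\to\infty$, which has probability zero for a nonnegative supermartingale. So from every point of $\Omega$ with $r<r_1$, SGD almost surely reaches $r\ge r_1$.

Consider the event that $a(x^{(t)})<r_1$ for all $t\ge t_0$. Up to probability zero, the orbit then avoids $\Omega$ from time $t_0$ on. For each index sequence, this places $x^{(t_0)}$ in the null set of Lemma 4(3).

The maps $x\mapsto x-\mu\nabla J_i(x)$ are polynomial and have Jacobian $I$ at the origin. They are thus local diffeomorphisms almost everywhere, and preimages of null sets are null. By Fubini and a union over $t_0$, for almost every initial point we almost surely have $a(x^{(t)})\ge r_1$ infinitely often.

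Hence $\limsup_tJ(x^{(t)})>0$. Both indices recur, so any limit of the iterates would be a critical point of $J$, that is, $0$. This proves (b). ∎

Variance reduction succeeds on all these instances. With steps $\mu_t=\mu/(t+1)$, convexity gives $\mathbb E\|x^+\|^2\le\|x\|^2-2\mu_tJ(x)+C\mu_t^2$ on any fixed ball. The supermartingale convergence theorem then gives convergence from any initial point, with probability tending to one as $\mu\to0$. Theorem 2 therefore says that one cannot decide whether variance reduction is needed.

## 4 Discussion and future work

Our results answer the final question of [Lİ] in the negative, for conditions that can be checked from the losses. They also limit what any proof technique can cover. Suppose a sound method establishes convergence by a finite, mechanically checkable certificate, such as a semialgebraic Lyapunov function or a formal proof. The instances it certifies are recursively enumerable, so it misses some convergent instance of Theorem 2. The same holds for certificates of failure.

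Lee and İnan conjectured that a perfect fit is one of the decisive attributes. For convex objectives and small steps, Theorem 2 separates two readings of that phrase. A common *minimizer* of the summands is sufficient. A common *critical point* is necessary, but leaves the question undecidable.

Both theorems concern worst cases. Theorem 1 uses one particular step size, at which some updates are singular. Theorem 2 uses large degree, nonconvex summands and a degenerate Hessian, and the discussion after (2) shows that the last two features are unavoidable. We leave the following questions open:

- How small can the dimension and degree in Theorem 2 be?
- Is convergence for least squares decidable when every update matrix is invertible?

## 5 Appendix

### 5.1 Proof of Lemma 1

By the Novikov–Boone theorem [LS77], some finitely presented group $G_0=\langle y_i\mid r_j\rangle$ has an unsolvable word problem. Let $F_0$ be free on letters $x_i,x_i'$ and one further letter $x_0$, and substitute $y_i=x_ix_i'$. Let $Q$ consist of the basis, the words $r_j$, and the words $r_jx$ for every basis letter $x$. The relations of $G$ are $r_j=r_j^*$ and $r_jx=xr_j^*$, so each $r_j$ is central in $G$.

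Let $y$ be a word in the $y_i$. If $y=1$ in $G_0$, then $y$ is a product of conjugates of the $r_j^{\pm1}$. Hence $[y,x_0]=1$ in $G$.

Conversely, $G$ maps onto $G_1*\langle x_0\rangle$, where $G_1=\langle x_i,x_i'\mid r_j,r_j^*\rangle$. Put $y_i'=x_i'x_i=x_i^{-1}y_ix_i$. Then $r_j^*$ is the word $r_j$ reversed and written in the letters $y_i'$. Thus $G_1$ is the HNN extension of $G_0*G_0^{\mathrm{op}}$ whose stable letters $x_i$ conjugate $y_i$ to its copy $y_i'$, an element of the same order. The base of an HNN extension embeds in it [LS77], so $G_0$ embeds in $G_1$. In the free product, $[y,x_0]=1$ forces $y=1$ in $G_1$, and hence in $G_0$. ∎

### 5.2 Proof of Lemma 2

Let $e_0=(1,0)\in\mathbb H\oplus\mathbb R$. Then $\Pi e_0=0$, and $R_1$ is the reflection along $e_0$. We build $\mathcal A$ from the empty set, maintaining condition (1) and keeping its members nonparallel to $e_0$.

Suppose $W\neq0$ is a product already constructed, with leftmost factor $\Pi$. Initially $W=\Pi$. Choose a rational $x\ne0$ in the range of $W$, so that $x\perp e_0$. For a rational vector $a$, put $y=P_ax$ and $a'=P_{e_0}y$. If $a'\neq0$, then $P_{a'}y$ is a multiple of $e_0$. Hence $\Pi P_{a'}P_a$ annihilates $x$, and $\Pi P_{a'}P_aW$ has smaller rank than $W$.

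We may add $a$ and $a'$ to $\mathcal A$ provided finitely many rational functions of $a$ are nonzero. None of them vanishes identically:

- This is clear for the conditions that do not involve $a'$.
- The directions of $y$ fill an open set, so those of $a'$ fill an open subset of $e_0^\perp$. Thus $a'^Tb=a'^TR_1b$ is not identically zero when $b$ is not parallel to $e_0$.
- We have $a'^TR_1a'=\|a'\|^2$ and $a^TR_1a'=a^Ta'=(a^Tx)(a^Te_0)^2/\|a\|^2$.

A suitable rational $a$ therefore exists. Repeat until the product is zero, add generic vectors until $\mathcal A$ spans, and clear denominators. ∎

### 5.3 Proof of Lemma 3

By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], there is an integer polynomial $P(e,n_1,\dots,n_k)$ such that $e\in\mathcal H$ exactly when $P(e,\cdot)$ has a zero in $\mathbb Z^k$. Let $d\ge1$ be its degree in $n$, and put $R=r^2$.

The integer exponents $b,A,B,B',K$ below are chosen in that order and depend only on $k$ and $d$. All estimates hold for small $R$. Multiplicative constants and the threshold for $R$ may depend on $e$. Call a function *moderate* if it and its derivatives up to order three are $O(R^{-C})$, where $C$ depends only on $k$, $d$ and the exponents already chosen.

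**Step 1: a test for integer zeros.** Let $\tilde P(\zeta)=\zeta_0^dP(e,\zeta_1/\zeta_0,\dots,\zeta_k/\zeta_0)$. For $\zeta=(\zeta_0,\dots,\zeta_{k+1})\in\mathbb R^{k+2}$ and $y\in\mathbb C^{k+1}$, define the real polynomial

$$Z(\zeta,y)=\tilde P(\zeta)^2+\big((\zeta_0-6)^2+\zeta_{k+1}^2-1\big)^2+\sum_{j=0}^k|y_j-1|^2.$$

Write $Z_0(\zeta)$ for its value at $y_j=\exp(\mathrm i\zeta_j)$. An integer zero $n$ of $P(e,\cdot)$ gives a zero of $Z_0$, namely

$$\zeta^*=\Big(2\pi,\ 2\pi n,\ \sqrt{1-(2\pi-6)^2}\Big).$$

If $e\notin\mathcal H$, then

$$Z_0(\zeta)\ge R^{2d}\quad\text{whenever }\|\zeta\|_\infty\le1/R.\tag{13}$$

Indeed, otherwise $\zeta_j=2\pi n_j+O(R^d)$ with $n_j\in\mathbb Z$ for $j\le k$, and the middle term of $Z$ forces $n_0=1$. Since $\nabla\tilde P=O(R^{1-d})$, we get $P(e,n)=O(R)$, and hence $P(e,n)=0$.

**Step 2: oscillators.** Put $b=4d+4$, $\omega_j=R^{-b(j+1)}$ and $\varepsilon=R^A$. Define

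$$\kappa(\varphi)=\frac{\varepsilon^3}{\varepsilon^8+\sin^2\varphi}\ \ge\ \frac{\varepsilon^3}2.$$

With $R$ held fixed, consider the following system for an angle $\varphi$ and $\xi=(w,y)\in\mathbb C^{k+2}\times\mathbb C^{k+1}$:

$$\dot\varphi=1,\qquad\dot w_j=\mathrm i\omega_jw_j+\kappa(1-w_j),\qquad\dot y_j=\mathrm i\,\frac{\omega_j}R(\operatorname{Re}w_j)\,y_j+\kappa(1-y_j).\tag{14}$$

Solve first for $w$ and then for $y$. Each equation has the form $\dot\chi=\mathrm i\omega(\varphi)\chi+\kappa(1-\chi)$ with $\omega$ real and $\pi$-periodic. It has the $\pi$-periodic solution

$$\chi(\varphi)=\int_0^\infty\kappa(\varphi-\sigma)\exp\Big(\int_{\varphi-\sigma}^\varphi(\mathrm i\omega-\kappa)\Big)d\sigma,\qquad|\chi|\le1.$$

Let $\Xi=(W,Y)$ be the resulting periodic solution of (14). Differentiating under the integral and using $\kappa\ge\varepsilon^3/2$ shows that $\Xi$ is moderate in $(\varphi,R)$.

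Take $A$ large enough that $\varepsilon|\omega|\le1$ in every equation. We have $\int_{-\varepsilon^2}^0\kappa\ge1/(2\varepsilon)$ and $\frac{d}{d\varphi}(1-\chi)=-\kappa(1-\chi)-\mathrm i\omega\chi$. So $\chi=1+O(\varepsilon)$ on $[0,\varepsilon^2]$. Also $\int_{\varepsilon^2}^{\pi-\varepsilon^2}\kappa\le2\varepsilon$. Together these give

$$\chi(\varphi)=\exp\Big(\mathrm i\int_0^\varphi\omega\Big)+O(\varepsilon)\qquad(0\le\varphi\le\pi-\varepsilon^2).$$

Put $\zeta_j(\varphi)=R^{-1}\sin(\omega_j\varphi)$. On the same interval,

$$W_j=\exp(\mathrm i\omega_j\varphi)+O(\varepsilon),\qquad Y_j=\exp(\mathrm i\zeta_j(\varphi))+O(\varepsilon\omega_j/R).$$

For $A$ large it follows that

$$Z(\operatorname{Im}W/R,\,Y)=Z_0(\zeta(\varphi))+O(R^{2b}).\tag{15}$$

**Step 3: the average over one period.** Put $\delta=R^{b(k+3)}$, require $2A>b(k+3)$, and define

$$D(\xi)=\left(\frac{R^b}{R^b+Z(\operatorname{Im}w/R,\,y)}\right)^{2k+8},\qquad H=\eta\,(D-\delta).$$

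Let $\bar D$ and $\bar H$ be the averages of $D(\Xi)$ and $H(\Xi)$ over $\varphi\in[0,\pi]$.

Suppose $e\notin\mathcal H$. By (13) and (15), $Z\ge R^{b/2}$ on $[0,\pi-\varepsilon^2]$. Hence $\bar D\le R^{b(k+4)}+\varepsilon^2\le\delta/2$.

Suppose $e\in\mathcal H$. Choose nested intervals $[1,2]\supset I_0\supset\dots\supset I_{k+1}$, where $I_j$ has length $R^{b-1}/\omega_j$ and contains a point with $\zeta_j(\varphi)=\zeta_j^*$. This is possible because the preceding interval has length at least $1/(R\omega_j)$ and so contains many periods of $\zeta_j$. On $I_{k+1}$ we have $\|\zeta(\varphi)-\zeta^*\|_\infty\le R^{b-2}$, so $Z=O(R^{2b-4})\le R^b$ by (15). This interval has length $\delta/R$, which gives $\bar D\ge2\delta$.

Let $s$ be the type asserted in the lemma. In both cases,

$$s\bar H\le-\delta/2.\tag{16}$$

**Step 4: the vector field.** Put $E=\|y-Y\|^2+R^{-B}\|w-W\|^2$. Along (14),

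$$\begin{aligned}\tfrac{d}{d\varphi}\|w-W\|^2&=-2\kappa\|w-W\|^2,\\ \tfrac{d}{d\varphi}\|y-Y\|^2&\le-2\kappa\|y-Y\|^2+\tfrac{2\omega_k}R\|w-W\|\,\|y-Y\|.\end{aligned}$$

For $B$ large, Young's inequality gives $\dot E\le-\kappa E$.

Now use the real coordinates $z=r(\cos\varphi,\sin\varphi)$ and $u=R^{B+2}\xi$, so that $N=4k+8$. In these coordinates (14) is a rational vector field $X_0$ that preserves $R$. On $\{\|u\|<2r\}$ the functions $H$ and $E$ are moderate, and $|H(\xi)-H(\Xi)|=O(R^{-C}\sqrt E)$. Define the moderate function

$$\Psi=-s\int_0^\varphi\big(H(\Xi)-\bar H\big)+R^{-B'}E,$$

which is periodic in $\varphi$. For $B'$ large, (16) and Young's inequality give

$$sH+X_0\cdot\nabla\Psi\le-\frac\delta2+O(R^{-C}\sqrt E)-\frac{\varepsilon^3}2R^{-B'}E\le-\frac\delta4.$$

Finally set

$$X_1=X_0+R^KH\,(z,0),\qquad V=r^s\exp(R^K\Psi).$$

For $K$ large,

$$X_1\cdot\nabla\log V=R^K(sH+X_0\cdot\nabla\Psi)+O(R^{2K-C})\le-R^K\delta/8.$$

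Also, $V$ is moderate, and $R^K\Psi$ and its gradient tend to zero. This gives (V1).

If $\|u\|\ge r^4$, then $\|\xi\|\ge R^{-B}$. Each entry of $\Xi$ has modulus at most one, so

$$u\cdot\nabla_uE\ge\|\xi\|^2-(2k+3)R^{-B}\ge1.$$

Thus $u\cdot\nabla_uV\ge VR^{K-B'}$, which gives (V3).

Let $X$ be $X_1$ multiplied by $(\varepsilon^8R+z_2^2)(R^b+Z)^{2k+8}$ and by a fixed high power of $R$. The result is a polynomial field of bounded degree whose integer coefficients are computable from $(e,\eta)$. The multiplier is at least a fixed power of $R$. So (V2) holds as well, and all three conditions hold with one exponent $c$ independent of the input. ∎

### 5.4 Proof of Lemma 4

Write $a=a(x)$. From (5) and (6), either SGD step satisfies

$$\begin{aligned}z^+&=z+O(\mu a^{4\ell}),\\ u^+&=(1-\mu\|u\|^{3\ell-1})u+O(\mu a^{4\ell}),\\ f_\alpha^+&=f_\alpha-\mu h_\alpha f_\alpha^3+O(\mu a^{3\ell+3}).\end{aligned}$$

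The functions $y-\mu y^{3\ell}$ and $y-\frac34\mu y^3$ are increasing near $0$. For small $a$ we therefore have $\|u^+\|\le a-\frac12\mu a^{3\ell}$ and $|f_\alpha^+|\le a^\ell(1-\frac12\mu a^{2\ell})$. Since $2\ell+1<3\ell$,

$$\rho(x^+)\le a-\tfrac12\mu a^{3\ell},\qquad\|z^+-z\|\le\tfrac14\mu a^{3\ell}.\tag{17}$$

In $\Omega$ we have $a=r$, so (17) gives part 1.

Outside $\Omega$ we have $a=\rho$. So $a$ decreases until the orbit meets $\Omega$, and $r\le2a(x^{(0)})$ at entry. If the orbit never meets $\Omega$, then $\mu\sum_ta(x^{(t)})^{3\ell}\le2\bar a$, and $x^{(t)}\to0$. This gives part 2.

For part 3, write $\nabla^2J_i=\Lambda+O(a^{3\ell})$. Here $\Lambda$ is block diagonal: its $z$ block is zero, its $u$ block is the Hessian of $\|u\|^{3\ell+1}/(3\ell+1)$, and its $f$ block is $\operatorname{diag}(3h_\alpha f_\alpha^2)$. For small $a$ we have $0\preceq\mu\Lambda\preceq I$.

Take two orbits that use the same indices, never meet $\Omega$, and start with the same $(u,f)$. The sublevel sets of $a$ are convex. Integrating the Hessian along the segment between the orbits shows that their difference satisfies

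$$\Delta_{t+1}=(D_t+E_t)\Delta_t,$$

where $\|D_t\|\le1$, the matrix $D_t$ preserves the $z$ component, and $\sum_t\|E_t\|\le C\bar a$. Choose $\bar a$ so that this sum is at most $\frac14$.

Then $\|\Delta_t\|\le2\|\Delta_0\|$, and the $z$ component of $\Delta_t$ moves by at most $\frac12\|\Delta_0\|$ in total. But $\Delta_0$ has only a $z$ component, and $\Delta_t\to0$. Hence $\Delta_0=0$.

The set in part 3 is Borel and meets each plane of constant $(u,f)$ in at most one point. By Fubini it is null. ∎
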